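# The Minimax Risk of Local *l*-Diversity over All Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the local $l$-diversity mechanism of Nayak and Zhai, each of $n$ respondents reports a random set of $l$ out of $k$ categories that contains the true one. Their method of moments estimator of the category probabilities is minimax under squared error loss among linear unbiased estimators. We study the minimax risk $R$ of this mechanism over all estimators. We determine $R$ up to absolute constants for all $n$ and $1\le l<k$. For $l\ge2$, we show that the method of moments estimator is asymptotically minimax if and only if $k^2l/\{n(k-l)\}\to0$. Our main result gives $R$ with its exact leading constant along every sequence with $R\to0$, $nR\to\infty$ and $kR\to\infty$. The constant is the integral of the solution of a nonlinear Volterra equation. When $l\to\infty$, $l/k\to0$ and $nl/k$ is of order $\log l$, every estimator that treats each category's count separately loses a constant factor.

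**Key words and Phrases:** Least favorable prior; majorization; minimaxity; randomized response; subset privacy; thresholding.

## 1. Introduction

A respondent can conceal a sensitive category by listing it together with a few decoys. Nayak and Zhai (2019) built a randomized response procedure on this idea and called it local $l$-diversity. The true category is reported along with $l-1$ others, drawn at random from the remaining $k-1$. Their main theorem says that a simple method of moments estimator is minimax among the unbiased estimators that are linear in the response frequencies.

The procedure is meant for moderate or large $k$, as arises when several variables are cross-classified. There, linearity and unbiasedness are serious restrictions. Most category probabilities must be small, and an unbiased estimator pays for the decoy noise in every one of them. Also, the method of moments only counts how often each category is listed. It ignores which categories are listed together.

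We remove both restrictions and let $n$, $k$ and $l$ vary freely, keeping the mechanism and the loss. We obtain three results on the minimax risk $R$.

1. For $l\ge 2$, we find exactly when the method of moments remains asymptotically minimax (Theorem 3.1).
2. We find $R$ up to absolute constants for all $n,k,l$ (Theorem 3.2).
3. We find the exact leading constant of $R$ whenever $R\to0$, $nR\to\infty$ and $kR\to\infty$ (Theorem 4.1).

The third is our main result. Its constant reflects the information in joint listings. In a critical range of sample sizes, estimators that work count by count cannot attain it (Theorem 4.2).

Section 2 reviews the mechanism and earlier work. Section 3 examines the limits of the method of moments, and Section 4 gives the sharp risk. Section 5 discusses what remains open. All proofs are in the appendix.

## 2. A Brief Review of Existing Results

### 2.1. The Mechanism and Linear Unbiased Estimation

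Let $n\ge1$ and $1\le l<k$. Label the categories $1,\dots,k$, let $\pi$ be their probability vector, and let $u$ be the uniform vector. Put
$$\rho=\frac lk,\qquad \beta=\frac{l}{k-l},\qquad q=\frac{l-1}{k-1},\qquad \beta'=\frac{q}{1-q}\le\beta .$$
The responses $B_1,\dots,B_n$ are independent $l$-subsets with $P_\pi(B)=\pi(B)/\binom{k-1}{l-1}$, where $\pi(B)=\sum_{i\in B}\pi_i$. Write $P_0=P_u$, which is uniform on $l$-subsets, and $\xi_i=1\{i\in B\}$. Then
$$f_\pi:=\frac{P_\pi}{P_0}=1+\sum_i\pi_i\Big(\frac{\xi_i}{\rho}-1\Big),\qquad \operatorname{Var}_0(f_\pi)=\frac{k\|\pi-u\|^2}{(k-1)\beta}. \tag{2.1}$$

The number $V_i$ of responses listing category $i$ is binomial with parameters $n$ and $q+(1-q)\pi_i$. The method of moments estimator is $\hat\pi_{*i}=(V_i/n-q)/(1-q)$. It is unbiased, with variance $(\beta'+\pi_i)(1-\pi_i)/n$. Its maximum risk is
$$M=\sup_\pi E_\pi\|\hat\pi_*-\pi\|^2=\frac{\beta(k-1)^2}{nk}.$$

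**Theorem 2.1.** *(Nayak and Zhai, 2019, Theorem 4.1). No unbiased estimator that is linear in the response frequencies has maximum risk below $M$.*

Our subject is
$$R=R(n,k,l)=\inf_{\hat\pi}\sup_\pi E_\pi\|\hat\pi-\pi\|^2,$$
where the infimum is over all estimators. We do not multiply risks by $n$.

### 2.2. Related Work

Wang and Ding (2021) study a wider family of subset reports. They prove consistency and asymptotic normality of likelihood and moment estimators, and give consistency conditions for growing $k$.

More is known under local differential privacy, a constraint that the present mechanism does not satisfy. For fixed $k$, Ye and Barg (2017) proved that subset selection is asymptotically minimax among all estimators. Park et al. (2024) proved its exact optimality among unbiased schemes. Shvets (2026) has both kinds of result under Rényi privacy of order in $(1,2]$, again with $k$ fixed in the statement about all estimators. Duchi et al. (2013) give rate bounds for large $k$. The van Trees argument behind Theorem 3.1(a) is standard in this literature; see Gill and Levit (1995) and Barnes et al. (2020).

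For Gaussian means in a sparse $\ell_1$ ball, Donoho and Johnstone (1994) showed that coordinatewise thresholding is asymptotically minimax. We borrow soft thresholding and the independent blocks prior from that theory (Johnstone, 2019).

Our lower bound also draws on the all-or-nothing phenomenon in sparse inference (Reeves et al., 2019; Niles-Weed and Zadik, 2021). Luneau et al. (2020) found several transitions when the signal has several levels. First moment conditions on all parts of a planted structure appear in Mossel et al. (2023). Those papers fix the prior, whereas we must find the worst one. The decreasing profile that results resembles the power allocation in sparse superposition codes (Joseph and Barron, 2014). To our knowledge, the unrestricted risk of local $l$-diversity for growing $k$, and the constant in Section 4, have not been obtained before.

## 3. Limits of the Method of Moments

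### 3.1. When It Remains Minimax

**Theorem 3.1.** *Let $\zeta=k^2\beta/n$.*

*(a) For all $n,k,l$, we have $1\le M/R\le 1+4\sqrt{\zeta/l}+8\zeta$.*

*(b) For each $\zeta_0>0$ there is an $\epsilon>0$ such that $R\le(1-\epsilon)M$ whenever $l\ge2$ and $\zeta\ge\zeta_0$.*

*Hence, along any sequence with $l\ge2$, $M/R\to1$ if and only if $\zeta\to0$.*

For $2\le l\le k/2$, the condition says that $n$ is much larger than $kl$.

### 3.2. The Risk at Every Sample Size

Let $h(x)=(1+x)\log(1+x)-x$. Define $\theta>0$, $L$ and $c$ by
$$n\beta\,h(\theta/\beta)=\log(1+k\theta),\qquad L=\log(1+k\theta),\qquad c=\frac{L}{n\beta}. \tag{3.1}$$
In the first equation, the ratio of the left side to the right side increases from $0$ to $\infty$ with $\theta$. So the root exists and is unique. Note that $\theta=\beta h^{-1}(c)$.

**Theorem 3.2.** *For all $n\ge1$ and $1\le l<k$,*
$$10^{-5}\min(\theta,1)\le R\le30\min(\theta,1).$$

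We have not tried to optimize the two constants.

## 4. The Sharp Minimax Risk

### 4.1. The Constant

Let $\phi(x)=e^{-x}-1+x$. For $c>0$, consider the following equation for a positive continuous function $g$ on $[0,1)$:
$$\int_0^\infty \frac{\phi(zg(m))}{z^2}\exp\Big\{-z+\int_0^m\frac{\phi(zg(y))}{g(y)}\,dy\Big\}\,dz=c,\qquad 0\le m<1. \tag{4.1}$$

The equation solves an extremal problem, which we now describe. Let $\nu$ be a finite measure with compact support in $(0,\infty)$ and $\int w\,d\nu<1$. Write $|\nu|$ for its total mass, and put
$$F(\nu)=\int_0^\infty\frac{e^{-z}}{z^2}\Big[\exp\Big\{\int\phi(zw)\,d\nu(w)\Big\}-1\Big]dz. \tag{4.2}$$

**Definition 4.1.** *The measure $\nu$ is $c$-hidden if $F(\nu')\le c|\nu'|$ for every measure $\nu'\le\nu$.*

To interpret this, take $\rho$ small and imagine $\nu(\{w\})/\rho$ categories of probability $\rho w$, for each atom $w$. Then $nF(\nu')$ approximates the information that the sample carries about a part $\nu'$ of them. The information needed to locate that part is about $nc|\nu'|$.

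**Proposition 4.1.** *Equation (4.1) has a unique solution $g$. It is strictly decreasing, with $g(0)=h^{-1}(c)$, and*
$$\Gamma(c):=\int_0^1g(m)\,dm=\sup\Big\{\int w^2d\nu:\ \nu\text{ finitely supported and $c$-hidden},\ \int w\,d\nu<1\Big\}.$$
*The function $\Gamma$ is continuous, and $0<\Gamma(c)<h^{-1}(c)$. The ratio $\Gamma(c)/h^{-1}(c)$ tends to $1$ as $c\to0$ and as $c\to\infty$.*

### 4.2. Statistical Estimation

**Theorem 4.1.** *Along any sequence of triples $(n,k,l)$ with*
$$\theta\to0,\qquad n\theta\to\infty,\qquad k\theta\to\infty, \tag{4.3}$$
*the minimax risk over all estimators satisfies*
$$R=(1+o(1))\,\beta\,\Gamma(c).$$

By Theorem 3.2, condition (4.3) is equivalent to $R\to0$, $nR\to\infty$ and $kR\to\infty$. No further condition on $l$ or $c$ is needed.

If $c\to0$ or $c\to\infty$, the estimator $(\hat\pi_{*i}-\theta)_+$ attains this risk. For intermediate $c$ we use two stages. The first finds disjoint groups of categories whose joint likelihood is large. The second uses a small reserved part of the sample to estimate their probabilities. The priors in the matching lower bound have category probabilities that approximate the whole curve $\beta g$.

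### 4.3. Comparison with Coordinatewise Estimators

Call an estimator *coordinatewise* if its $i$th component is a function of $V_i$ alone. This includes $\hat\pi_*$ and its versions with fixed thresholds.

**Theorem 4.2.** *Under (4.3), the minimax risk among coordinatewise estimators is $(1+o(1))\beta h^{-1}(c)$.*

For example, suppose that $l\to\infty$, $l/k\to0$ and $nl/k\sim\gamma\log l$, with $0<\gamma<\infty$. Then (4.3) holds and $c\to1/\gamma$. So every coordinatewise estimator loses at least the factor $h^{-1}(1/\gamma)/\Gamma(1/\gamma)>1$ asymptotically. Table 1 lists some consequences of our theorems. In each row, $M\sim l/n$.

| Sample size | Minimax risk | Attained by |
|---|---|---|
| $n\sim k^r$, $r>1+p$ | $\sim l/n$ | method of moments |
| $n\sim k^r$, $1-p<r<1+p$ | $\sim\{l\log(kl/n)/(kn)\}^{1/2}$ | thresholding |
| $n\sim\gamma(k/l)\log l$ | $\sim(l/k)\,\Gamma(1/\gamma)$ | joint selection |
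| $n\sim k^r$, $0<r<1-p$ | of order $1/n$ | thresholding, in order |

Table 1: The minimax risk as $k\to\infty$ with $l\sim k^p$, $0<p<1$.

## 5. Discussion

The linear unbiased risk $M$ describes the cost of local $l$-diversity accurately when $\zeta$ is small. Otherwise it can overstate that cost by a power of $k$, as Table 1 shows. This matters when $l$ is chosen by weighing privacy against accuracy.

Our results have some limits. Outside the ranges $\zeta\to0$ and (4.3), we obtain the order of $R$ but not its leading constant. The joint selection rule uses an exhaustive search, and we do not know whether a fast rule attains $\Gamma$. Theorem 4.2 does not cover estimators that use the whole vector $(V_1,\dots,V_k)$. Finally, we have kept the mechanism fixed and have not compared it with other designs.

## 6. Appendix

### A. Two Tools

We use the inequalities $\frac x2\log(1+x)\le h(x)\le\min\{x^2/2,\ x\log(1+x)\}$. Together with (3.1) and $\beta\ge1/k$, they give
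$$\beta/n\le\theta^2/(2L),\qquad 1/n\le\theta. \tag{6.1}$$

**Lemma 6.1.** *Let $V^\circ\sim\mathrm{Bin}(n,q)$ and $Y=(V^\circ/n-q)/(1-q)$. For constants $\tau_i\ge0$, the square root of the risk of $((\hat\pi_{*i}-\tau_i)_+)_{i\le k}$ is at most*
$$\Big\{\sum_i\min(\pi_i,\tau_i)^2\Big\}^{1/2}+\Big\{\sum_iE(Y-\tau_i)_+^2\Big\}^{1/2}+\Big(\frac\beta n\Big)^{1/4}+\Big(\frac{1+\beta}n\Big)^{1/2}.$$
*Also, $EY^2\le\beta/n$. For $\tau>0$ and $L_\tau=n\beta h(\tau/\beta)$, we have $E(Y-\tau)_+^2\le2(\tau/L_\tau)^2e^{-L_\tau}$.*

*Proof.* For each $i$, realize $V_i$ as $V^\circ+D$, where $D\sim\mathrm{Bin}(n-V^\circ,\pi_i)$ given $V^\circ$. Then $D\sim\mathrm{Bin}(n,(1-q)\pi_i)$. So $\hat\pi_{*i}=Y+D'$, with $ED'=\pi_i$ and $\operatorname{Var}D'\le\pi_i(1+\beta)/n$. Considering the two signs of the error gives
$$|(\hat\pi_{*i}-\tau_i)_+-\pi_i|\le\min(\pi_i,\tau_i)+(Y-\tau_i)_++\min(\pi_i,|Y|)+|D'-\pi_i|.$$
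We have $EY^2=\beta'/n$, and hence $E\min(\pi_i,|Y|)^2\le\pi_i\sqrt{\beta/n}$. Minkowski's inequality gives the first claim.

Next, $Y$ is the mean of $n$ independent centered variables that are at most $1$ and have variance at most $\beta$. Bennett's inequality and convexity of $h$ give
$$P(Y\ge y)\le e^{-n\beta h(y/\beta)}\le e^{-L_\tau y/\tau},\qquad y\ge\tau.$$
Integrating against $2(y-\tau)\,dy$ gives the last claim. □

Take all $\tau_i=\theta$ and use (6.1). The maximum risk of this estimator is at most
$$\theta\Big[1+\frac{\sqrt2}L+(2L)^{-1/4}+\Big(\frac1{n\theta}+\frac\theta{2L}\Big)^{1/2}\Big]^2. \tag{6.2}$$

Our second tool is the *block prior*. Let $s\le k/2$ and $d=\lfloor k/s\rfloor$, and fix $s$ disjoint blocks of $d$ categories. Choose $J_b$ uniformly from block $b$, independently for $b=1,\dots,s$. For heights $a_b>0$ with $A=\sum_b a_b\le1$, put
$$\pi_J=(1-A)u+\sum_ba_be_{J_b},$$
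where $e_i$ is the $i$th unit vector. Let $J'$ be a fresh draw from the posterior, and let $\mathcal T=\{b:J_b'=J_b\}$. The total posterior variance of $e_{J_b}$ has expectation $P(J_b'\ne J_b)$, and the blocks are disjoint. So the Bayes risk gives
$$R\ge\sum_ba_b^2\,P(b\notin\mathcal T). \tag{6.3}$$

### B. Proof of Theorem 3.1

(a) Give $\pi$ the symmetric Dirichlet prior with parameter $\alpha\ge4$. Let $\Psi$ be the gradient, along the simplex, of the logarithm of the joint density of $\pi$ and the data. The prior density vanishes on the boundary. Integration by parts therefore gives $E\langle\hat\pi-\pi,\Psi\rangle=k-1$ for any estimator. Hence $R\ge(k-1)^2/E\|\Psi\|^2$.

One response has score $(\xi-\rho\mathbf 1)/\pi(B)$, whose squared norm has mean $(k-l)E_0[1/\pi(B)]$. For fixed $B$, the prior law of $\pi(B)$ is $\mathrm{Beta}(l\alpha,(k-l)\alpha)$. The prior score has squared norm
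$$(\alpha-1)^2\Big\{\sum_i\pi_i^{-2}-\frac1k\Big(\sum_i\pi_i^{-1}\Big)^2\Big\}.$$
These scores are orthogonal, so the Dirichlet moments give
$$E\|\Psi\|^2=n(k-l)\frac{k\alpha-1}{l\alpha-1}+\frac{(k-1)(k\alpha-1)(k\alpha-2)}{\alpha-2}.$$
Consequently,
$$\frac MR\le\frac{l\alpha}{l\alpha-1}+\frac{\zeta\alpha^2}{\alpha-2}\le1+\frac2{l\alpha}+2\alpha\zeta .$$
Take $\alpha=\max\{4,(l\zeta)^{-1/2}\}$.

(b) Here $k\ge3$, $\beta\ge2/k$ and $\beta'\ge\beta/2$. Also $k\beta/n\le3M$, which implies
$$1/k\le3M/\zeta_0,\qquad \beta/n\le9M^2/\zeta_0,\qquad (1+\beta')/n\le3M. \tag{6.4}$$
Let $\tau=KM$, and let $H_i$ be $\hat\pi_{*i}$ clipped to $[-\tau,\tau]$. Put $y_i=\hat\pi_{*i}-\pi_i$ and $\sigma_i^2=Ey_i^2$. Since $H_i$ is nondecreasing in $y_i$, we have $Ey_iH_i\ge0$ for all $i$.

At least $k/2$ categories have $\pi_i\le2/k$. For these, $\beta/(6n)\le\sigma_i^2\le2\beta/n$ and
$$Ey_i^4\le\sigma_i^2\{3\sigma_i^2+(1+\beta')^2/n^2\}.$$
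By (6.4), we can choose $K$, depending only on $\zeta_0$, so that $\pi_i\le\tau/2$ and $4Ey_i^4/\tau^2\le\sigma_i^2/2$ for these categories. Then
$$Ey_iH_i=Ey_i(H_i-\pi_i)\ge Ey_i^21\{|y_i|\le\tau/2\}\ge\sigma_i^2/2.$$
Thus $\sum_iEy_iH_i\ge M/24$.

Next, $|H_i|\le|y_i|+\min(\pi_i,\tau)$ gives $E\|H\|^2\le2(1+K)M$. With $\eta=1/\{48(1+K)\}$, the estimator $\hat\pi_*-\eta H$ has risk at most
$$M-\eta M/12+2\eta^2(1+K)M=(1-\eta/24)M. \qquad\square$$

### C. Proof of Theorem 3.2

If $\theta>1$, the estimator $u$ has risk at most $1$. If $k\theta\le1$, then $L\ge k\theta\log2$, and (6.1) gives $M\le k\beta/n\le\theta$. In the remaining case $L\ge\log2$ and $1/n\le\theta\le1$, so (6.2) is below $30\theta$.

For the lower bound, put $\theta_1=\min(\theta,1)$. Then $n\beta h(\theta_1/\beta)\le\log(1+k\theta_1)$. Use the block prior with
$$s=\min(\lfloor k/2\rfloor,\lfloor1/\theta_1\rfloor),\qquad a_b=\epsilon\sqrt{\theta_1/s},\qquad \epsilon=1/100.$$
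Then $\pi_J=(1-\epsilon)u+\epsilon\pi^\circ$, where $\pi^\circ$ is a probability vector with $\|\pi^\circ-u\|^2\le\theta_1$.

The Kullback–Leibler divergence is convex and is at most $\log(1+\chi^2)$. So (2.1) bounds the mutual information $I$ between $J$ and the data by
$$I\le n\epsilon\log(1+2\theta_1/\beta)\le\frac{4\epsilon n\beta h(\theta_1/\beta)}{\theta_1}\le\frac{4\epsilon\log(1+k\theta_1)}{\theta_1}\le20\epsilon s\log d.$$
For the last step, if $s=\lfloor1/\theta_1\rfloor$, use $1/\theta_1\le2s$ and $1+k\theta_1\le d+2\le d^2$. Otherwise use $\log(1+k\theta_1)/\theta_1\le k\le3s$.

Let $\bar e$ be the average of $P(b\notin\mathcal T)$ over the blocks, and let $H_2$ be the binary entropy. Fano's inequality and concavity give $0.8\log d\le H_2(\bar e)+\bar e\log d$. Since $H_2(0.1)<\frac12\log2$, this forces $\bar e\ge0.1$. Now (6.3) gives $R\ge10^{-5}\theta_1$. □

### D. Proof of Proposition 4.1

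Comparing second derivatives in $x$ shows that
$$h(x)=\int_0^\infty \frac{e^{-z}\phi(zx)}{z^2}\,dz. \tag{6.5}$$
Also,
$$\psi(z,x):=\frac{\phi(zx)}x=\int_0^z(1-e^{-xy})\,dy$$
is increasing and concave in $x$. It is at most $\min(z,z^2x/2)$.

*Existence.* With the exponent held fixed, the left side of (4.1) increases continuously from $0$ to $\infty$ in the value $g(m)$. Define a step function $g_N$, constant on each $[j/N,(j+1)/N)$, by solving (4.1) successively at the points $j/N$. The exponent increases with $j$, so $g_N$ is nonincreasing. By (6.5), $\psi\le z$ and $\phi(x)\le x^2/2$,
$$\sqrt{2c(1-m)}\le g_N(m)\le h^{-1}(c).$$
Helly's selection theorem and dominated convergence give a limit $g$ satisfying (4.1). The exponent is continuous and strictly increasing in $m$, so any solution is continuous and strictly decreasing. By (6.5), $g(0)=h^{-1}(c)$.

*The extremal property.* Let $w$ be a positive nonincreasing function on $[0,m]$. Let $\nu_{w,m}$ be the image under $w$ of the measure $dy/w(y)$ on $[0,m]$. Its total mass is $\int_0^m dy/w$, its first moment is $m$, and its second moment is $\int_0^mw$. The exponent in (4.2) becomes $\int_0^m\psi(z,w(y))\,dy$.

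For any solution $g$, equation (4.1) says that $F(\nu_{g,m})$ has derivative $c/g(m)$ in $m$. Hence
$$F(\nu_{g,m})=c|\nu_{g,m}|. \tag{6.6}$$
We claim that for each $m_0<1$,
$$\int_0^{m_0}g=\sup\Big\{\int w^2d\nu:\ \nu\text{ finitely supported and $c$-hidden},\ \int w\,d\nu\le m_0\Big\}. \tag{6.7}$$
This gives both uniqueness and the formula for $\Gamma$.

First let $w\le g$ be a positive nonincreasing step function on $[0,m_0]$. Any $\nu'\le\nu_{w,m_0}$ has the same total mass as some $\nu_{w,m}$, which collects the largest values of $w$. By monotonicity of $\phi$ and $\psi$,
$$F(\nu')\le F(\nu_{w,m})\le F(\nu_{g,m})=c|\nu_{g,m}|\le c|\nu'|.$$
So $\nu_{w,m_0}$ is $c$-hidden. Letting $w$ approach $g$ shows that the supremum is at least $\int_0^{m_0}g$.

For the converse, let $0<t<1$. We have $\phi(tx)\le t\phi(x)$ and $e^{tx}-1\le t(e^x-1)$. So multiplying the atom locations of a $c$-hidden measure by $t$ makes it $tc$-hidden, and multiplies its second moment by $t^2$. It therefore suffices to treat a nonzero $c'$-hidden $\nu$ with $c'<c$.

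Write $\nu=\nu_{w,m_1}$, with $w$ a nonincreasing step function and $m_1\le m_0$. Apply Definition 4.1 to the largest atom of $\nu$, using $e^x-1\ge x$ and (6.5). This gives $h(w(0))\le c'$, so $w(0)<g(0)$. Thus $\int_0^m(g-w)>0$ for small $m>0$.

Suppose this integral has a first zero $m\in(0,m_1]$. Then $g$ majorizes $w$ on $[0,m]$. By the Hardy–Littlewood–Pólya inequality, $\int_0^m\chi(w)\le\int_0^m\chi(g)$ for every continuous convex $\chi$. Apply this to $\chi(x)=-\psi(z,x)$ and to $\chi(x)=1/x$. With (6.6), we get
$$F(\nu_{w,m})\ge F(\nu_{g,m})=c|\nu_{g,m}|\ge c|\nu_{w,m}|.$$
This contradicts $c'<c$. Hence $\int w^2d\nu\le\int_0^{m_1}g$, which proves (6.7).

*The remaining claims.* The extremal formula and the scaling above give $t^2\Gamma(c)\le\Gamma(tc)\le\Gamma(c)$. So $\Gamma$ is continuous. Strict decrease of $g$ gives $\Gamma(c)<h^{-1}(c)$.

Now fix $m<1$. Using $\psi\le z$ in (4.1) gives $c\le(1-m)h(g(m)/(1-m))$. As $c\to\infty$, this yields $g(m)\ge(1-o(1))c/\log c$, while $h^{-1}(c)\sim c/\log c$.

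As $c\to0$, the inner integral in (4.1) is at most $\min(mz,z^2g(0)/2)$, and $g(0)\to0$. Dominated convergence gives $c\le(1+o(1))g(m)^2/2$, while $h^{-1}(c)\sim\sqrt{2c}$.

In both cases $g(m)/h^{-1}(c)\to1$. This ratio is at most $1$, so we may integrate over $m$. □

We also need a probabilistic form of $F$. Suppose $\nu$ has masses $\nu_j$ at finitely many points $w_j$. Let
$$W_\nu=1+\sum_jw_j(N_j-\nu_j),$$
where the $N_j$ are independent Poisson variables with means $\nu_j$. Then $EW_\nu=1$ and $Ee^{-zW_\nu}=\exp\{-z+\int\phi(zw)\,d\nu\}$. Taking $x=W_\nu$ in the identity
$$x\log x-x+1=\int_0^\infty z^{-2}\{e^{-zx}-e^{-z}+ze^{-z}(x-1)\}\,dz$$
gives
$$F(\nu)=E\,W_\nu\log W_\nu. \tag{6.8}$$
It is clear from (4.2) that $F$ is convex and superadditive in $\nu$.

### E. Proof of Theorem 4.1: The Lower Bound

We use the following published fact. The indicators $\xi_i$ under $P_0$ are negatively associated, as are nondecreasing functions of the individual $\xi_i$ (Joag-Dev and Proschan, 1983). The mean of a convex function of a sum of negatively associated variables does not decrease when they are replaced by independent variables with the same marginal laws (Shao, 2000, Theorem 1).

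**Lemma 6.2.** *Consider the block prior with $\min_ba_b\ge1/(k-s)$. For $T\subseteq\{1,\dots,s\}$, let $W_T=1+\sum_{b\in T}a_b(\xi_b^*/\rho-1)$, where the $\xi_b^*$ are independent Bernoulli$(\rho)$ variables. For $0<\eta\le1$,*
$$P(\mathcal T=T)^{1+\eta}\le d^{-\eta|T|}\big(EW_T^{1+\eta}\big)^n.$$

*Proof.* Write $f_J=f_{\pi_J}$. Let $\Lambda=d^{-s}\sum_{\tilde J}\prod_jf_{\tilde J}(B_j)$ be the marginal likelihood ratio. Let $\Lambda_T$ be the part of this sum in which $\tilde J$ agrees with $J$ exactly on $T$. Then $P(\mathcal T=T)=E(\Lambda_T/\Lambda)$ and $E\Lambda^{-1}\le1$. By Hölder's inequality,
$$P(\mathcal T=T)\le E(\Lambda_T/\Lambda)^{\eta/(1+\eta)}\le(E\Lambda_T^\eta)^{1/(1+\eta)}. \tag{6.9}$$

Fix $J$ and such a $\tilde J$, and let $S_T=\{J_b:b\in T\}$. Under $P_0$, given $B\cap S_T$, the rest of $B$ is a uniform subset of the complement of $S_T$, of known size. So $f_J$ and $f_{\tilde J}$ have the same conditional mean,
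$$f_T=1+\sum_{b\in T}(a_b-\kappa)\Big(\frac{\xi_{J_b}}\rho-1\Big),\qquad \kappa=\frac{\sum_{b\notin T}a_b}{k-|T|}\le\min_ba_b.$$
Their conditionally random parts are positive combinations of disjoint sets of indicators. Their conditional covariance is therefore nonpositive. Hence
$$E_{\pi_J}(f_{\tilde J}\mid B\cap S_T)=\frac{E_0(f_Jf_{\tilde J}\mid B\cap S_T)}{f_T}\le f_T.$$

At most $d^{s-|T|}$ vectors $\tilde J$ contribute to $\Lambda_T$. Given $J$ and all the sets $B_j\cap S_T$, the mean of $\Lambda_T$ is thus at most $d^{-|T|}\prod_jf_T(B_j)$. Jensen's inequality gives
$$E\Lambda_T^\eta\le d^{-\eta|T|}(E_{\pi_J}f_T^\eta)^n=d^{-\eta|T|}(E_0f_T^{1+\eta})^n.$$
Now replace the indicators in $f_T$ by independent ones, using the fact cited above. Then raise each coefficient from $a_b-\kappa$ to $a_b$. The summands are independent and centered, so this cannot decrease the mean of a convex function. Thus $E_0f_T^{1+\eta}\le EW_T^{1+\eta}$, and (6.9) completes the proof. □

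By passing to subsequences, assume that $c\to c_0\in[0,\infty]$. Fix $0<t<1$. In each case below, all heights $a_b$ are of order $\theta$, and $s$ is of order $1/\theta$. So $\log d\sim L\to\infty$, and Lemma 6.2 applies.

For each $\delta>0$, we will find a constant $t'<1$ and numbers $\eta\le1$ with $\eta L\to\infty$ such that, eventually,
$$n\log EW_T^{1+\eta}\le t'\eta|T|L\qquad\text{whenever }|T|\ge\delta s. \tag{6.10}$$
Summing Lemma 6.2 over at most $2^s$ sets then gives
$$P(|\mathcal T|\ge\delta s)\le2^s\exp\{-(1-t'-o(1))\eta\delta sL/2\}\to0.$$
Hence $E|\mathcal T|=o(s)$, and (6.3) yields
$$R\ge(1-o(1))\sum_ba_b^2. \tag{6.11}$$

*Case 1: $c_0=0$.* Here $\theta/\beta\to0$ and $n\theta^2/(2\beta)\sim L$. Take $a_b=a=t\theta$ and $s=\lfloor1/a\rfloor$. Then
$$v:=\operatorname{Var}W_T=|T|a^2/\beta\le a/\beta\to0,\qquad a/\rho=a+a/\beta\to0.$$
Since $E(W_T-1)^4\le3v^2+(a/\rho)^2v$, we have $E|W_T-1|^3=o(v)$, uniformly in $T$. For fixed $\eta$ and all $y\ge-1$,
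$$(1+y)^{1+\eta}\le1+(1+\eta)y+\tfrac12\eta(1+\eta)y^2+C|y|^3.$$
So the left side of (6.10) is at most $(1+o(1))\eta(1+\eta)t^2|T|L$. Choose $\eta$ with $(1+\eta)t^2<1$.

*Case 2: $c_0=\infty$.* Use the same heights. Now $\rho\sim\beta\to0$ and $x:=a/\rho\to\infty$, and (3.1) gives $n\theta\log(1+x)\sim L$. Write $W_T=1-|T|a+\sum_{b\in T}a\xi_b^*/\rho$. By Jensen's inequality,
$$EW_T^{1+\eta}=(1-|T|a)EW_T^\eta+a\sum_{b\in T}E(W_T^\eta\mid\xi_b^*=1)\le1+|T|a\{(1+x)^\eta-1\}.$$
Take $\eta=\epsilon/\log(1+x)$, where $\epsilon>0$ satisfies $t(e^\epsilon-1)/\epsilon<1$. Then (6.10) holds, and $\eta L\sim\epsilon n\theta\to\infty$.

In both cases $\sum_ba_b^2\sim t\theta$, and $\theta\sim\beta\Gamma(c)$ by Proposition 4.1. Let $t\to1$ in (6.11).

*Case 3: $0<c_0<\infty$.* Now $\theta$ and $\beta$ have the same order, so
$$\rho\sim\beta\to0,\qquad l\to\infty,\qquad L\sim\log l,\qquad n\rho\sim L/c_0. \tag{6.12}$$
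Take any nonzero finitely supported $tc_0$-hidden $\nu$ with $\int w\,d\nu<1$. For each atom $w$, use $\lfloor\nu(\{w\})/\rho\rfloor$ blocks of height $\rho w$. A set $T$ of blocks defines a measure $\nu_T\le\nu$, which places mass $\rho$ at $a_b/\rho$ for each $b\in T$.

Replacing a Bernoulli variable by a Poisson variable with the same mean cannot decrease a convex expectation. So $EW_T^{1+\eta}\le EW_{\nu_T}^{1+\eta}$. We also have
$$x^{1+\eta}\le x+\eta x\log x+\eta^2(1+x^4).$$
By (6.8), with $C$ depending only on $\nu$,
$$EW_T^{1+\eta}\le1+\eta F(\nu_T)+C\eta^2\le1+\eta tc_0\rho|T|+C\eta^2.$$
When $|T|\ge\delta s$, the quantity $\rho|T|$ is bounded away from zero. Thus (6.12) gives (6.10) for a small fixed $\eta$.

Finally, $\sum_ba_b^2\sim\rho\int w^2d\nu$. Take the supremum over $\nu$ in (6.11), and then let $t\to1$. Proposition 4.1 gives $\liminf R/\beta\ge\Gamma(c_0)$. □

### F. Proof of Theorem 4.1: The Upper Bound

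Under (4.3), the bound (6.2) is $(1+o(1))\theta$. This settles the cases $c_0=0$ and $c_0=\infty$. So assume $0<c_0<\infty$, in which case (6.12) holds. All bounds below are uniform in $\pi$.

Fix $\epsilon\in(0,1/2)$. Next fix $K$ such that $K\rho\ge\theta/\epsilon$ eventually, and then fix $\delta\in(0,1)$. Reserve $n_2=\lceil\epsilon n\rceil$ responses, and let $n_1=n-n_2$.

*The estimator.* A *weighting* is a vector $x\in\{0,\delta,2\delta,\dots\}^k$ with $\max_ix_i\le K$ and $\rho\sum_ix_i\le1-\delta$. The size $|x|$ of its support is at most $1/(\delta\rho)$. Put
$$G_x(B)=1+\sum_ix_i(\xi_i-\rho)\ge\delta.$$
Call $x$ *significant* if
$$|x|\ge\delta/\rho\qquad\text{and}\qquad\sum_{j\le n_1}\log G_x(B_j)\ge(1+\epsilon)|x|L.$$

Choose a maximal family of significant weightings with disjoint supports, and let $\hat S$ be the union of the supports. Apply the estimator of Lemma 6.1 to the reserved responses, with $\tau_i=0$ on $\hat S$ and $\tau_i=K\rho$ elsewhere. Project the result onto the simplex. Projection cannot increase the loss, and it makes the loss at most $2$.

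*Step 1: With probability $1-o(\rho)$, $|\hat S|=O(1/\rho)$.* Distinct indicators are negatively correlated under $P_0$, so
$$E_\pi G_x=E_0f_\pi G_x\le1+K\pi(\operatorname{supp}x). \tag{6.13}$$
Put $\delta'=\epsilon\delta c_0/(4K)$. Suppose that $|x|=s\ge\delta/\rho$ and $\pi(\operatorname{supp}x)\le\delta'$. By (6.12), $nK\delta'\le\epsilon sL/3$ eventually. Markov's inequality then shows that $x$ is significant with probability at most $e^{-(1+2\epsilon/3)sL}$.

The number of weightings with $|x|=s$ is at most
$$\binom ks(K/\delta)^s\le(eKl/\delta^2)^s=e^{(1+o(1))sL}.$$
So the probability that any such $x$ is significant is at most $\sum_{s\ge\delta/\rho}e^{-\epsilon sL/2}=o(\rho)$. Outside this event, every support in the family has $\pi$-mass above $\delta'$. The family then has at most $1/\delta'$ members, and $|\hat S|\le1/(\delta\delta'\rho)$.

*Step 2: Informative groups are significant.* Let $y_i=\min(\pi_i/\rho,K)$. Let $x_i^*$ be $(1-\delta)y_i$ rounded down to a multiple of $\delta$. Then $x^*$ is a weighting, and we denote its support by $S$.

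For $U\subseteq S$, let $x^U$ be the restriction of $x^*$ to $U$, and put $G_U=G_{x^U}$. Let $\nu_U$ place mass $\rho$ at $x_i^*$ for each $i\in U$. We show that, with probability $1-o(\rho)$,
$$\frac1{n_1}\sum_{j\le n_1}\log G_U(B_j)\ge F(\nu_U)-\epsilon\delta\qquad\text{for all }U\subseteq S. \tag{6.14}$$

First, $f_\pi-G_U=\sum_i(\pi_i-\rho x_i^U)(\xi_i/\rho-1)$. The coefficients are nonnegative and have sum at most $1$. Moreover,
$$E_0[(\xi_i/\rho-1)\log G_U]=E_0(\log G_U\mid i\in B)-E_0\log G_U\ge-\frac1{\delta l}.$$
To see the inequality, draw $B$ from $P_0$. If $i\notin B$, replace a uniformly chosen member of $B$ by $i$. The result has the conditional law given $i\in B$. The expected weight removed is at most $\sum_jx_j^U/k\le1/l$, and the logarithm is $1/\delta$-Lipschitz on $[\delta,\infty)$. It follows that
$$E_\pi\log G_U\ge E_0G_U\log G_U-1/(\delta l).$$

Second, $E_0G_U\log G_U\ge F(\nu_U)-o(1)$ uniformly. Indeed, the measures $\nu_U$ live on a fixed finite grid and have first moment at most $1-\delta$. So any sequence of them has a subsequence with a limit $\nu$. The numbers of members of $B\cap U$ at the different grid levels are multivariate hypergeometric. As $l\to\infty$ and $\rho\to0$, they converge in law to independent Poisson variables. Hence $G_U$ converges in law to $W_\nu$. The claim follows from Fatou's lemma, (6.8) and continuity of $F$.

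Third, $Z=\log(G_U/\delta)$ is nonnegative. By (6.13), its second moment under $P_\pi$ is bounded. We have $Ee^{-\lambda Z}\le\exp(-\lambda EZ+\lambda^2EZ^2/2)$ for $\lambda\ge0$. So its sample mean falls $\epsilon\delta/2$ below its expectation with probability at most $e^{-n/C}$, where $C$ is a constant. There are at most $2^{1/(\delta\rho)}$ sets $U$, and $n\rho\to\infty$. A union bound proves (6.14).

Put $c_1=c_0(1+2\epsilon)/(1-\epsilon)+\epsilon$, and note that $|\nu_U|=\rho|U|$. By (6.12) and (6.14), eventually,
$$|U|\ge\delta/\rho\ \text{ and }\ F(\nu_U)\ge c_1|\nu_U|\quad\Longrightarrow\quad x^U\text{ is significant}. \tag{6.15}$$

*Step 3: What remains is essentially hidden.* Work on the event (6.14). Let $U_0$ be a largest subset of $S\setminus\hat S$ with $F(\nu_{U_0})\ge c_1|\nu_{U_0}|$; the empty set satisfies this inequality. By (6.15) and maximality of the family, $|U_0|<\delta/\rho$.

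Let $U_1=S\setminus(\hat S\cup U_0)$. Every $U\subseteq U_1$ has $F(\nu_U)\le c_1|\nu_U|$. Otherwise, superadditivity of $F$ would let us enlarge $U_0$. Every measure below $\nu_{U_1}$ is a convex combination of such $\nu_U$. So, by convexity of $F$, the measure $\nu_{U_1}$ is $c_1$-hidden. Proposition 4.1 gives
$$\rho\sum_{i\notin\hat S}(x_i^*)^2\le\Gamma(c_1)+\delta K^2.$$
Since $0\le y_i-x_i^*\le\delta(K+1)$ and $\rho\sum_iy_i\le1$, we obtain
$$\sum_{i\notin\hat S}\min(\pi_i,K\rho)^2\le\rho\{\Gamma(c_1)+\delta K^2+2\delta(K+1)\}. \tag{6.16}$$

*Step 4: The risk.* Condition on the first $n_1$ responses, within the events of Steps 1 and 2. Apply Lemma 6.1 with sample size $n_2$. Its first sum is bounded by (6.16).

In its second sum, the categories in $\hat S$ contribute at most $|\hat S|\beta/n_2=O(1/n)=o(\rho)$. For $\tau=K\rho\ge\theta/\epsilon$, convexity of $h$ gives $n_2\beta h(\tau/\beta)\ge L$. So the other categories contribute at most $2k\tau^2L^{-2}e^{-L}=o(\rho)$.

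The last two terms in the lemma are $o(\sqrt\rho)$, because $n\rho\to\infty$. The excluded events add $o(\rho)$ to the risk. Therefore
$$\limsup R/\beta\le\Gamma(c_1)+\delta K^2+2\delta(K+1).$$
Let $\delta\to0$ and then $\epsilon\to0$. Continuity of $\Gamma$ completes the proof. □

### G. Proof of Theorem 4.2

The upper bound is (6.2). If $c\to0$ or $c\to\infty$, the lower bound follows from Theorem 4.1. So let $c\to c_0\in(0,\infty)$, and use the block prior with $a_b=a=t\theta$ and $s=\lfloor1/a\rfloor$, where $0<t<1$.

For a category $i$ in a block, $V_i$ is $\mathrm{Bin}(n,p_1)$ with probability $1/d$, and is $\mathrm{Bin}(n,p_0)$ otherwise. Here $p_0\sim\rho$ and $p_1\sim\rho(1+x)$, with $x=t\,h^{-1}(c_0)$. Under $p_1$, the log likelihood ratio has mean $(1+o(1))Lh(x)/c_0$ and variance $O(L)$.

Since $h(x)<c_0$ and $\log d\sim L$, the posterior probability of $p_1$ given $V_i$ tends to zero in probability under $p_1$. Any function of $V_i$ therefore has Bayes risk at least $(1-o(1))a^2/d$ for estimating $\pi_i$. Summing over the $sd$ categories gives $(1-o(1))t\theta$. Let $t\to1$. □
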